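\documentclass[10pt,conference,letterpaper]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm,url}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\def\expect{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\eqdef{\triangleq}
\def\minv{m^{\leftarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{On the Asymptotic Miss Ratio of Competing Flows\\
for LRU Caching: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several flows of requests often share one Least Recently Used (LRU)
cache. Tan, Quan, Ji and Shroff found the miss probability of each flow
in the limit of a large cache. They assume independent requests, bounded
item sizes, heavy-tailed popularities with a regular variation property,
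and three conditions on the growth of the characteristic time. We give a
short proof of their theorem in its full generality. An elementary
inequality places the search cost of a request, in distribution, between
two explicit functions of the age of the requested item, each perturbed
by an independent exponential variable. The theorem then follows from
two applications of Breiman's lemma, whose brief proof is included.

The argument also needs less. The three growth conditions are replaced
by one of their consequences, namely that room for one more item does
not change the predicted miss probability to first order. This condition
holds automatically when the item sizes of the flow are bounded away
from zero, and an example shows that it cannot be omitted in general.
\end{abstract}

\section{Introduction}\label{s:intro}

An LRU cache makes room for a new data item by discarding the items whose
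latest requests are oldest. Flows that share such a cache evict each
other's items, and they also fetch common items for each other. To decide
whether sharing is worthwhile, one needs the miss probability of each
flow. The main theorem of Tan, Quan, Ji and
Shroff~\cite[Theorem~1]{tan} supplies it. For independent heavy-tailed
requests and bounded item sizes, under the regularity conditions recalled
in Sections~\ref{s:model} and~\ref{s:theory}, flow~$k$ misses in a cache
of size $x\to\infty$ with probability asymptotic to
\begin{equation}\label{eq:informal}
 \Gamma(\beta_k+1)\big/\Phi_k(\minv(x)).
\end{equation}
Here $\Phi_k$ is a regularly varying function of index $\beta_k$ that
describes the popularities of the flow. The characteristic time
$\minv(x)$ is the number of requests after which the distinct items seen
have expected total size~$x$. The comparison of pooling and separation
in~\cite{tan} rests on this formula. Our purpose is to prove it simply.

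\subsection{Background and the existing proof}

The proof in~\cite[Section~VII-B]{tan} has two parts. The first finds the
tail of the number of requests since the requested item was last used.
It smooths and inverts $\Phi_k$, cuts a series into four ranges, and
compares sums with integrals. Upper and lower bounds are derived
separately for $\beta_k>0$, and again for $\beta_k=0$.

The second part replaces the random time needed to fill the cache by a
deterministic one. It uses a window of relative width $\epsilon\delta(x)$
around~$x$, where $\delta$ is an auxiliary function, and pays an additive
error of the form $\exp(-c\,\epsilon^2\delta(x)^2x)$. Three conditions on
$\delta$ and $\minv$ ensure that the window is narrow and that this error
is small compared with~\eqref{eq:informal}.

\subsection{The growth condition puzzle}

It is not obvious which of these conditions belong to the problem and
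which belong to the method. Three cases, each with a single flow,
illustrate the question.

\vspace{0.15cm}
\noindent{\bf Case 1: The conditions are harmless}

\noindent
For unit sizes and Zipf popularities $c/i^{\alpha}$, $\alpha>1$, the
function $\minv$ grows like a power and $\delta\equiv1$ works.

\vspace{0.15cm}
\noindent{\bf Case 2: The conditions are restrictive}

\noindent
For unit sizes and Weibull popularities $c\exp(-i^{\xi})$, they lead to
the restriction $\xi<1/3$ in~\cite[Corollary~2]{tan}. The formula in fact
holds for all $0<\xi<1$.

\vspace{0.15cm}
\noindent{\bf Case 3: Some condition is needed}

\noindent
If items may be arbitrarily small, the formula can fail even for Zipf
popularities; see Example~\ref{ex:fail}.

\vspace{0.15cm}
Our proof accounts for all three cases. Changing the time scale by an
arbitrarily small fixed percentage absorbs the fluctuations of the search
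cost, except for a remainder whose law does not depend on the cache size.
So it is enough that \eqref{eq:informal} be insensitive to bounded
changes of~$x$.

\subsection{Summary of contributions}

\noindent(1) For independent requests and bounded item sizes, we bound
the search cost in distribution from both sides
(Lemma~\ref{lemma:sandwich}). The bounds hold for every cache size and
need no regularity of the popularities. Both come from one computation.

\noindent(2) We deduce \cite[Theorem~1]{tan} at full strength
(Theorem~\ref{theorem:main} and Corollary~\ref{cor:original}). All
$\beta_k\ge0$ are treated together. There is no inversion of $\Phi_k$, no
splitting of series, no window $\delta(x)$ and no additive error to
compare with the answer. Beyond elementary probability, we quote only the
fact that a regularly varying function of positive index is asymptotic to
a monotone one.

\noindent(3) Under the same assumptions on the popularities, we show that
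no growth condition is needed if the item sizes of the flow are also
bounded away from zero (Corollary~\ref{cor:sizes}). The Che approximation
is asymptotically exact whenever our theorem applies
(Theorem~\ref{theorem:che}).

\subsection{Related work}

Jelenkovi\'c~\cite{jel99} obtained the asymptotic miss probability of a
single Zipf flow with unit sizes. Later work covered dependent
requests~\cite{jelrad} and moderately heavy tails~\cite{jelkang}.
Formula~\eqref{eq:informal} for competing flows is due to~\cite{tan},
which is the closest work to ours. From it we keep the plan of first
finding the tail of the time since the previous request. Dependent
competing flows are studied in~\cite{quan}. A power-law version of the
formula is proved in~\cite[Lemma~1]{ji} by the method of~\cite{tan}.
Characteristic time approximations go back to Fagin~\cite{fagin} and to
Che, Tung and Wang~\cite{che}. Their accuracy is analyzed
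in~\cite{fricker,jiang}.

Our tools are classical. The description of the move-to-front list by
independent exponential ages is the Poisson embedding of Fill and
Holst~\cite{fillholst}. Lemma~\ref{lemma:breiman} is Breiman's
lemma~\cite{breiman} in additive form, with the usual proof by dominated
convergence. Its first use below amounts to the Abelian half of
Karamata's theorem on Laplace transforms~\cite[Section~1.7]{bgt}. The
principle that a concentrated process, sampled at a heavy-tailed time,
may be replaced by its mean is familiar in queueing theory~\cite{aks}.

Lemma~\ref{lemma:sandwich} draws on the infinite urn
scheme~\cite{karlin,ghp}. There, in Poisson time, the variance of the
number of occupied urns at time $t$ equals the increase of its mean
between $t$ and $2t$. Moment generating function bounds that use this
variance appear in~\cite{bbo}. The step we add is to absorb the variance
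term into a change of the time scale, and to read the result as a
stochastic ordering to which Breiman's lemma applies.

\section{Model and intuitive results}\label{s:model}

We work in the model of~\cite{tan}. There are $M$ independent Poisson
flows, each making i.i.d.\ requests from an infinite set of data items.
These sets may overlap. Choose the unit of time so that the total request
rate is one. Request $n\in{\mathbb Z}$ comes from flow $I_n$ and asks for
item $R_n$. Thus the pairs $(I_n,R_n)$ are i.i.d., and the gaps between
requests are i.i.d.\ standard exponential variables independent of them.

Let $d_1,d_2,\ldots$ list the distinct items of all the flows. Item $d_j$
has popularity $p^{\circ}_j=\Pr[R_0=d_j]>0$ and size $s_j>0$, and
$\bar s\eqdef\sup_js_j<\infty$. The move-to-front list orders the items
by their latest requests, most recent first.

\begin{definition}
The search cost $C_0$ is the total size of the items that request~$0$
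finds ahead of $R_0$ in the list. As in~\cite{tan}, a miss in a cache of
size $x$ is the event $\{C_0>x\}$.
\end{definition}

For $z\ge0$, put
\begin{align*}
 m(z)&=\sum\nolimits_j s_j\left(1-(1-p^{\circ}_j)^z\right),\\
 \bar m(z)&=\sum\nolimits_j s_j\left(1-e^{-p^{\circ}_jz}\right).
\end{align*}
These functions are continuous and strictly increasing. As in~\cite{tan},
we assume $m(z)\to\infty$, that is, $\sum_js_j=\infty$. The inverse
$\minv$ is then defined on $[0,\infty)$ and tends to infinity.

For $0<p<1$ we have $1-p\le e^{-p}\le(1-p)^{1-p}$. With $w=(1-p)^z$, this
and the weighted AM--GM inequality give $w\le e^{-pz}\le w^{1-p}\le w+p$.
Summing over the items yields
\begin{equation}\label{eq:mm}
 \bar m(z)\le m(z)\le\bar m(z)+\bar s,\qquad z\ge0.
\end{equation}

Fix a flow $k$ and write $\Pr_k=\Pr[\,\cdot\mid I_0=k]$. For its items
$d^{(k)}_1,d^{(k)}_2,\ldots$, let
\[
 p_i=\Pr\big[R_0=d^{(k)}_i\big],\quad
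 q_i=\Pr_k\big[R_0=d^{(k)}_i\big],\quad Q_n=\sum_{i\ge n}q_i,
\]
where the items are numbered so that $p_i$ is non-increasing. We write
$f\sim g$ when $f/g\to1$. The assumptions of~\cite{tan} on the
popularities are
\begin{equation}\label{eq:pop}
 q_n\sim q_{n+1},\qquad 1/Q_n\sim\Phi_k(1/p_n),\qquad n\to\infty,
\end{equation}
together with
\begin{equation}\label{eq:rv}
 \Phi_k(t)\sim t^{\beta_k}l_k(t),\qquad \beta_k\ge0,\qquad t\to\infty.
\end{equation}
It is part of~\eqref{eq:rv} that $l_k$ is slowly varying, and that it is
eventually non-decreasing if $\beta_k=0$.

A regularly varying function of positive index is asymptotic to a
non-decreasing function~\cite[Theorem~1.5.3]{bgt}. Our statements involve
$\Phi_k$ only up to asymptotic equivalence, so we take it to be
non-decreasing in all cases. Its only other property that we use is
$\Phi_k(\lambda t)\sim\lambda^{\beta_k}\Phi_k(t)$ for each $\lambda>0$.
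Note also that summing $q_i\sim q_{i+1}$ over $i\ge n$ gives
$Q_n\sim Q_{n+1}$.

Now look backwards in time from request~$0$. By Poisson splitting, the
earlier requests for $d_1,d_2,\ldots$ form independent Poisson processes
of rates $p^{\circ}_1,p^{\circ}_2,\ldots$, independent of $(I_0,R_0)$.
Let the \emph{age} $A_j$ be the time since the last of these requests for
$d_j$. The ages are independent exponential variables with rates
$p^{\circ}_j$. Denote by $A$ and $P$ the age and the popularity of the
requested item, so that $A=A_j$ and $P=p^{\circ}_j$ on $\{R_0=d_j\}$. The
list is sorted by age, and hence
\begin{equation}\label{eq:rep}
 C_0=\sum\nolimits_j s_j{\bf 1}\{A_j<A\},\qquad A=E/P,
\end{equation}
where $E\eqdef PA$. Given $(I_0,R_0)$, the variable $E$ is standard
exponential. It is therefore independent of $P$ under $\Pr_k$.

\vspace{0.1cm}
{\bf Main Result (Intuitive Description)}
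\emph{Under \eqref{eq:pop} and \eqref{eq:rv}, the search cost $C_0$ has
the same tail as $m(E/P)$, namely \eqref{eq:informal}, provided that this
tail is insensitive to bounded shifts.}
\vspace{0.1cm}

\noindent{\bf Sketch of the proof}:
Condition~\eqref{eq:pop} says that $1/P$ has tail $1/\Phi_k$. Multiplying
by the light-tailed variable $E$ multiplies this tail by
$\expect[E^{\beta_k}]=\Gamma(\beta_k+1)$, which gives the tail of~$A$.

Next take unit sizes and condition on $A=t$. Then $C_0$ has mean about
$m(t)$ and variance about $m(2t)-m(t)$. Up to a constant, and for
$|\theta|<1$, its log moment generating function is thus at most
\[
 \theta m(t)+\theta^2\big(m(2t)-m(t)\big)\le\theta\, m((1+\theta)t).
\]
This inequality holds for both signs of $\theta$, because $m$ is concave.
So $C_0$ lies between $m((1-|\theta|)A)$ and $m((1+|\theta|)A)$, up to
remainders with exponential tails. Such remainders do not affect a tail
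that is insensitive to shifts, and we let $\theta\to0$.
Section~\ref{s:proof} gives the complete proof.

\section{Multiple competing flows}\label{s:theory}

We state the theorem and examine its hypothesis in
Section~\ref{ss:main}. Section~\ref{ss:che} applies it to the Che
approximation. The model of Section~\ref{s:model} is in force throughout.

\subsection{Asymptotic miss ratios}\label{ss:main}

Write $\Psi_k(x)=\Phi_k(\minv(x))$, which is non-decreasing. Our only
condition on the characteristic time is
\begin{equation}\label{eq:shift}
 \Psi_k(x+\bar s)\sim\Psi_k(x),\qquad x\to\infty.
\end{equation}

\begin{theorem}\label{theorem:main}
If flow $k$ satisfies \eqref{eq:pop}, \eqref{eq:rv} and \eqref{eq:shift},
then, as $x\to\infty$,
\begin{equation}\label{eq:main}
 \Pr[C_0>x\mid I_0=k]\sim\frac{\Gamma(\beta_k+1)}{\Phi_k(\minv(x))}.
\end{equation}
\end{theorem}

The proof is in Section~\ref{s:proof}. We first check that this
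contains the theorem of Tan et al.

\begin{corollary}[Theorem~1 of~\cite{tan}]\label{cor:original}
Assume \eqref{eq:pop} and \eqref{eq:rv}. Suppose that, for some function
$0<\delta(x)\le1$ and all small $\epsilon>0$,
\begin{equation}\label{eq:window}
 \lim_{x\to\infty}\frac{\minv((1+\epsilon\delta(x))x)}{\minv(x)}
 =f(\epsilon),\qquad\lim_{\epsilon\to0}f(\epsilon)=1,
\end{equation}
and that $\log\minv(x)=o(\delta(x)^2x)$. Then \eqref{eq:shift} and
\eqref{eq:main} hold.
\end{corollary}

\begin{proof}
Since $\minv(x)\to\infty$, the last assumption gives
$\delta(x)x\ge\delta(x)^2x\to\infty$. For each $\epsilon>0$ we thus have
$x+\bar s\le(1+\epsilon\delta(x))x$ eventually, and \eqref{eq:window}
yields $\minv(x+\bar s)\sim\minv(x)$. Hence, for each $\lambda>1$ and all
large~$x$,
\[
 1\le\frac{\Psi_k(x+\bar s)}{\Psi_k(x)}
 \le\frac{\Phi_k(\lambda\minv(x))}{\Phi_k(\minv(x))}\to\lambda^{\beta_k}.
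\]
Letting $\lambda\downarrow1$ gives~\eqref{eq:shift}, and
Theorem~\ref{theorem:main} applies.
\end{proof}

The third condition in~\cite{tan}, numbered (12) there, limits the local
oscillation of $\delta$. It is not needed. If item sizes are bounded
below, as they are when counted in bytes, the other two can be dropped as
well.

\begin{corollary}\label{cor:sizes}
Assume \eqref{eq:pop} and \eqref{eq:rv}. If every item of flow $k$ has
size at least $s_*>0$, then \eqref{eq:shift} and \eqref{eq:main} hold.
\end{corollary}

\begin{proof}
Fix $\lambda>1$ and an integer $L$ with
$Ls_*(e^{-1}-e^{-\lambda})\ge2\bar s$. For large $x$, let $t=\minv(x)$,
choose $n$ with $1/p_n\le t<1/p_{n+1}$, and put $t'=\lambda/p_{n+L}>t$.
For $n<i\le n+L$ we have $p_it<1$ and $p_it'\ge\lambda$. These $L$ items
alone contribute at least $2\bar s$ to $\bar m(t')-\bar m(t)$. By
\eqref{eq:mm}, $m(t')\ge x+\bar s$. Therefore
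\[
 1\le\frac{\Psi_k(x+\bar s)}{\Psi_k(x)}
 \le\frac{\Phi_k(\lambda/p_{n+L})}{\Phi_k(1/p_n)}
 \sim\lambda^{\beta_k}\frac{Q_n}{Q_{n+L}}\to\lambda^{\beta_k}.
\]
Let $\lambda\downarrow1$ and apply Theorem~\ref{theorem:main}.
\end{proof}

For instance, a single flow with unit sizes and
$p_i\sim c\exp(-i^{\xi})$, $0<\xi<1$, has
$Q_n\sim(c/\xi)n^{1-\xi}\exp(-n^{\xi})$. So \eqref{eq:main} holds on this
whole range of $\xi$, with $\Phi_k(t)\sim\xi t(\log t)^{1-1/\xi}$. We
claim no priority for this special case; see~\cite{jelkang}.

Without a lower bound on the sizes, \eqref{eq:shift} cannot be deleted
from Theorem~\ref{theorem:main}.

\begin{example}\label{ex:fail}
Take one flow with $p_i=c/i^2$, $c=6/\pi^2$. Then \eqref{eq:pop} and
\eqref{eq:rv} hold with $\Phi_1(t)=\sqrt{t/c}$. Let $s_i=1$ if $i$ is a
power of two, and $s_i=4^{-i}$ otherwise. The small items have total size
less than $1/3$, so for every integer $n$,
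\[
 \Pr[C_0>n+1/3]=\Pr[C_0>n+2/3].
\]
On the other hand, $r_i=-\log(1-p_i)$ lies in $[p_i,2p_i]$, whence
\[
 zm'(z)=\sum_is_ir_ize^{-r_iz}
 \le2\sum_is_i\min\Big\{p_iz,\frac1{p_iz}\Big\}\le6.
\]
In the last sum, the powers of two give two geometric series, each at
most $4/3$, and the other items give at most $1/3$. It follows that
$\minv(n+2/3)\ge e^{1/18}\minv(n+1/3)$ for $n\ge0$. Thus \eqref{eq:main}
fails.
\end{example}

\subsection{Connection to the Che approximation}\label{ss:che}

The Che approximation~\cite{che,fricker} estimates the miss probability
of flow $k$ by $\sum_iq_ie^{-p_iT}$, where $T$ solves $\bar m(T)=x$. The
next result is \cite[Theorem~2]{tan} under our weaker hypotheses.

\begin{theorem}\label{theorem:che}
If flow $k$ satisfies \eqref{eq:pop}, \eqref{eq:rv} and \eqref{eq:shift},
then $\sum_iq_ie^{-p_iT}\sim\Pr[C_0>x\mid I_0=k]$ as $x\to\infty$.
\end{theorem}

The proof is in Section~\ref{ss:p:che}.

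\section{Conclusion}

Under the hypotheses of Theorem~\ref{theorem:main}, the miss probability
of a flow is governed by one heavy-tailed variable, the reciprocal
popularity of the requested item. Two light-tailed perturbations act on
it. The randomness of the item's own age produces the factor
$\Gamma(\beta_k+1)$, and the randomness of all the other ages has no
first-order effect. Treating both by the same lemma shortens the proof
and reduces the growth conditions of~\cite{tan} to~\eqref{eq:shift}.

\section{Proofs}\label{s:proof}

The hypotheses and conclusions of Theorems~\ref{theorem:main}
and~\ref{theorem:che} do not depend on the unit of size. We therefore
take $\bar s=1$.

\subsection{Proof of Theorem~\ref{theorem:main}}

We use two lemmas. The first describes how a light-tailed summand changes
a heavier tail.

\begin{lemma}[Breiman]\label{lemma:breiman}
Let $X$ and $Y$ be independent real random variables, with
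$h(x)=\Pr[X>x]>0$ for all $x$. Suppose that, for some $c>b\ge0$, we have
$\expect[e^{cY}]<\infty$ and $h(x-y)/h(x)\to e^{by}$ as $x\to\infty$ for
every real $y$. Then
\[
 \Pr[X+Y>x]\sim\expect[e^{bY}]\,h(x),\qquad x\to\infty.
\]
\end{lemma}

\begin{proof}
Choose $x_0$ such that $h(x-1)\le e^ch(x)$ for $x\ge x_0$. The
non-increasing function $g(x)=h(\max\{x,x_0\})$ satisfies
$g(x-1)\le e^cg(x)$ and $h(x)\le g(x)/h(x_0)$ for all real $x$. Iterating,
we get
\[
 \frac{h(x-y)}{h(x)}\le\frac{e^{c(1+\max\{y,0\})}}{h(x_0)},
 \qquad x\ge x_0,\ y\in{\mathbb R}.
\]
Since $\Pr[X+Y>x]=\expect[h(x-Y)]$, the claim follows by dominated
convergence.
\end{proof}

The second lemma uses none of \eqref{eq:pop}, \eqref{eq:rv} and
\eqref{eq:shift}. Let $V$ be a standard exponential variable independent
of the request process, and define, for $0<|\theta|<1$,
\[
 Z_\theta=m((1+\theta)A)+(V+2)/\theta.
\]

\begin{lemma}\label{lemma:sandwich}
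For $0<\epsilon<1$ and every real $x$,
\[
 \Pr_k[Z_{-\epsilon}>x]\le\Pr_k[C_0>x]\le\Pr_k[Z_{\epsilon}>x].
\]
\end{lemma}

\begin{proof}
Let $\theta=\pm\epsilon$ and $0<s\le1$, and let $B$ be a Bernoulli
variable with $\Pr[B=0]=a\in(0,1)$. Apply $e^u\le1+u+u^2$, valid for
$|u|\le1$, to $u=\theta s(B-\expect B)$. Since $B$ has variance $a(1-a)$
and $s^2\le s$, we obtain
\begin{align}
 \log\expect[e^{\theta sB}]
 &\le\theta s(1-a)+\theta^2sa(1-a)\nonumber\\
 &=\theta s\big(1-a\,[1+\theta(a-1)]\big)\nonumber\\
 &\le\theta s\big(1-a^{1+\theta}\big).\label{eq:one}
\end{align}
The last step is Bernoulli's inequality: $a^{\theta}\le1+\theta(a-1)$ for
$0<\theta<1$, and the reverse holds for $\theta<0$.

Condition on $I_0=k$, $R_0=d_i$ and $A=t$, and denote the conditional
probability and expectation by $\Pr'$ and $\expect'$. By \eqref{eq:rep},
$C_0=\sum_{j\ne i}s_jB_j$, where the $B_j={\bf 1}\{A_j<t\}$ are
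independent and $\Pr'[B_j=0]=e^{-p^{\circ}_jt}$. Applying \eqref{eq:one}
to each term, and Fatou's lemma to the partial sums, gives
\begin{align*}
 \log\expect'[e^{\theta C_0}]
 &\le\theta\sum_{j\ne i}s_j\big(1-e^{-p^{\circ}_j(1+\theta)t}\big)\\
 &\le\theta\,m((1+\theta)t)+2.
\end{align*}
Here we used that the sum is within $1$ of $\bar m((1+\theta)t)$, and
hence, by \eqref{eq:mm}, within $2$ of $m((1+\theta)t)$. By Markov's
inequality and the definition of $Z_\theta$,
\begin{align*}
 \Pr'[\theta C_0\ge\theta x]
 &\le\min\big\{1,\,e^{\theta m((1+\theta)t)+2-\theta x}\big\}\\
 &=\Pr'[\theta Z_\theta\ge\theta x].
\end{align*}
Average over $R_0$ and $A$. The choice $\theta=\epsilon$ gives the upper
bound, since $Z_\theta$ has no atoms. The choice $\theta=-\epsilon$ gives
$\Pr_k[C_0\le x]\le\Pr_k[Z_{-\epsilon}\le x]$, which is the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
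We apply Lemma~\ref{lemma:breiman} twice under $\Pr_k$.

\vspace{1mm}
\noindent\textbf{Step 1.}
For large $t$, choose $n$ with $1/p_n\le t<1/p_{n+1}$. Then
$\Pr_k[1/P>t]=Q_{n+1}$ and
\[
 \Phi_k(1/p_n)\le\Phi_k(t)\le\Phi_k(1/p_{n+1}).
\]
By \eqref{eq:pop} and $Q_n\sim Q_{n+1}$, both ends are asymptotic to
$1/Q_{n+1}$ as $t\to\infty$. Hence $\Pr_k[1/P>t]\sim1/\Phi_k(t)$.

Take $X=\log(1/P)$, $Y=\log E$ and $b=\beta_k$ in
Lemma~\ref{lemma:breiman}. Its hypotheses hold because
$h(x)\sim1/\Phi_k(e^x)$ and $\expect[e^{cY}]=\Gamma(c+1)$ for all
$c\ge0$. Since $X+Y=\log A$ by \eqref{eq:rep}, we obtain
\begin{equation}\label{eq:age}
 \Pr_k[A>t]\sim\Gamma(\beta_k+1)/\Phi_k(t),\qquad t\to\infty.
\end{equation}

\noindent\textbf{Step 2.}
Fix $0<|\theta|<1$, and now take $X=m((1+\theta)A)$ and
$Y=(V+2)/\theta$. By \eqref{eq:age},
\begin{align}
 \Pr_k[X>x]&=\Pr_k\big[A>\minv(x)/(1+\theta)\big]\nonumber\\
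 &\sim(1+\theta)^{\beta_k}\,\Gamma(\beta_k+1)/\Psi_k(x).\label{eq:X}
\end{align}
Condition \eqref{eq:shift} and monotonicity give
$\Psi_k(x-y)\sim\Psi_k(x)$ for every real $y$. So
Lemma~\ref{lemma:breiman} applies with $b=0$ and $c=|\theta|/2$, and the
tail of $Z_\theta=X+Y$ is also asymptotic to \eqref{eq:X}. By
Lemma~\ref{lemma:sandwich}, every limit point of
\[
 \Psi_k(x)\,\Pr_k[C_0>x]\big/\Gamma(\beta_k+1),\qquad x\to\infty,
\]
lies between $(1-\epsilon)^{\beta_k}$ and $(1+\epsilon)^{\beta_k}$.
Letting $\epsilon\downarrow0$ proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:che}}\label{ss:p:che}

By \eqref{eq:mm}, $\minv(x)\le T\le\minv(x+1)$, so \eqref{eq:shift} gives
$\Phi_k(T)\sim\Psi_k(x)$. Using \eqref{eq:age},
\[
 \sum\nolimits_iq_ie^{-p_iT}=\Pr_k[A>T]\sim\Gamma(\beta_k+1)/\Psi_k(x).
\]
By Theorem~\ref{theorem:main}, the right side is asymptotic to
$\Pr_k[C_0>x]$.\hfill$\square$

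\end{document}
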